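\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Pre-testing in Difference-in-Differences:\\ How Many Placebos Make Clustered Inference Valid?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Clustered standard errors in difference-in-differences (DID) ignore correlation across clusters. \citet{Ferman19} points out that placebo tests can reveal the resulting distortion. We ask how many it takes to remove it. Suppose an effect is reported only if the same clustered test finds nothing in each of the $K$ preceding pairs of consecutive periods. If the errors are driven by a reversible latent state, as in factor models with independent Gaussian AR(1) shocks, then $K=7$ keeps the probability of a false report below 5\%. This holds in finite samples, whatever the source, strength and persistence of the spatial correlation. We find the exact worst case for every $K$, and show that with $K\le 6$ no valid 5\% test of any kind is consistent. Nine placebos suffice asymptotically for arbitrary stationary Gaussian common shocks, and nineteen is the exact requirement under stationarity alone. Joint pre-tests at the 5\% level and conventional event-study leads do not share these properties.
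\end{abstract}

\noindent{\it Keywords:} spatial correlation; pre-testing; placebo tests; reversible Markov chains

\noindent{\it JEL Codes:} C12; C21; C23

\section{Introduction}

Since \citet{BDM}, most Difference-in-Differences (DID) studies have used a cluster robust variance estimator (CRVE). This protects against serial correlation, but not against shocks that are shared by different clusters. \citet{Ferman19} shows that such shocks can cause severe over-rejection, and that the available corrections are often out of reach, because they need either a known distance between units or a long panel.\footnote{See \citet{Conley} and \citet{MW} for the first approach, and \citet{Vogelsang} for the second.} He also observes that the usual tests for pre-trends are informative about this problem: a standard error that is too small after treatment should be too small before it, and so should produce significant placebo estimates.

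This observation raises a quantitative question. Weak spatial correlation is harmless, and strong spatial correlation tends to be caught by the placebos. In between, it may be strong enough to produce a false finding and weak enough to go unnoticed. How large can the probability of an unnoticed false finding be? Is there a number of clean placebos that brings it down to 5\%, even though nothing is known about the spatial correlation? One might expect not, since common shocks can be very persistent, and a few dependent placebos carry little information about their variance.

We show in Section \ref{s:problem} that such a number exists, and that it is seven in the Gaussian AR(1) version of Ferman's model. Seven placebos suffice much more generally: in every sample size, and without normality or a factor structure, provided the errors are driven by a reversible Markov state. For this class we obtain the exact worst-case probability $B_K$ with $K$ placebos. Its form depends on the parity of $K$, and $B_7=4.91\%$. The same constant limits every other procedure, since $B_K$ is the smallest level at which a consistent test exists. We also show that nine placebos suffice asymptotically when the common shocks are stationary Gaussian with unrestricted autocovariances, and that nineteen is the exact threshold for consistent testing under stationarity alone. In the unrestricted Gaussian case we do not determine whether seven or eight would be enough.

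Section \ref{s:other} shows that the form of the pre-test is essential. If the effect is tested with the usual critical value, no joint pre-test at the 5\% level restores size, even with one hundred placebos. Event-study leads with a common base period can fail however many there are. Moreover, the effect $H$ periods after treatment requires about $7H$ earlier periods. Section \ref{s:conclusion} collects the practical implications. All proofs are in the Appendix.

\section{The Pre-testing Problem}\label{s:problem}

Section \ref{s:model} defines the test, and Section \ref{s:earlier} relates it to earlier work. Section \ref{s:finite} gives its finite-sample size, Section \ref{s:lfm} turns to the linear factor model, and Section \ref{s:opt} shows that no other test can manage with fewer periods.

\subsection{A DID model with placebo periods}\label{s:model}

We observe units $j=1,\dots,N$ in periods $t=0,\dots,K+1$, where $K\ge1$. Units with $D_j=1$ are treated in the last period, and
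\begin{equation}\label{e:model}
Y_{jt}=\theta_j+\gamma_t+\alpha D_j1\{t=K+1\}+\eta_{jt}.
\end{equation}
Let $\mathcal I_w=\{j:D_j=w\}$ have $N_w\ge 1$ elements. We write $Y_t$, $\eta_t$ and $D$ for the vectors in $\R^N$, and $\Delta Y_t=Y_t-Y_{t-1}$. Finite-sample statements are conditional on $D$.

For $y\in\R^N$ with group means $\bar y_0$ and $\bar y_1$, define
\[
b(y)=\bar y_1-\bar y_0,\qquad s(y)^2=\sum_{w\in\{0,1\}}\frac1{N_w^2}\sum_{j\in\mathcal I_w}(y_j-\bar y_w)^2 .
\]
Then $\hat\alpha_t=b(\Delta Y_t)$ is the DID estimator for periods $t-1$ and $t$, and $\hat s_t=s(\Delta Y_t)$ is its clustered standard error. The estimator of $\alpha$ is $\hat\alpha_{K+1}$, while $\hat\alpha_1,\dots,\hat\alpha_K$ are placebos.\footnote{These are the placebos in Appendix A.6 of \citet{Ferman19}, where $K=1$. Consecutive-period placebos are also used by \citet{CS}. Note that $K$ placebos require $K+1$ pre-treatment periods.}

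Fix a critical value $c>0$, for example $1.96$. The \emph{screened test} rejects $H_0:\alpha=\alpha_0$ when
\begin{equation}\label{e:test}
|\hat\alpha_t|\le c\,\hat s_t\ \text{ for all } t\le K,\qquad\text{and}\qquad |\hat\alpha_{K+1}-\alpha_0|>c\,\hat s_{K+1}.
\end{equation}
Equivalently, the researcher reports the interval $\hat\alpha_{K+1}\pm c\,\hat s_{K+1}$ if all placebos are insignificant, and makes no claim otherwise. Let $A=\{y:|b(y)|\le c\,s(y)\}$. Under the null, the rejection probability is
\begin{equation}\label{e:pK}
p_K=\Pr(\Delta\eta_1\in A,\dots,\Delta\eta_K\in A,\ \Delta\eta_{K+1}\notin A).
\end{equation}
This is also the probability of reporting an interval that misses $\alpha$.

Note that $p_K$ is a joint probability, and is the size of \eqref{e:test} in the ordinary sense.\footnote{\citet{LMMP} use the same criterion for instrumental variables, when they ask how large a first-stage $F$ statistic must be for $1.96$ to be a valid critical value.} The rejection probability \emph{conditional} on passing has no useful uniform bound. If the $\Delta\eta_t$ are independent over time, it equals the unscreened rejection probability, which can be close to one. Proposition \ref{p:size}(iii) gives conditions under which this can only happen when passing is rare.

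\subsection{Earlier results and what they leave open}\label{s:earlier}

\citet{Ferman19}, building on \citet{Roth}, shows in a normal model that passing a placebo test leaves the estimator unbiased and does not increase its variance. \citet{dCDH} use the Gaussian correlation inequality to show that, when the pre-tested null is true, conditioning on a symmetric convex pre-test does not reduce coverage. These results say that pre-testing does no harm. They do not say that it repairs an invalid test, and the simulations in \citet{Ferman26} show that assessments based on pre-treatment data can miss relevant spatial dependence.

Other methods use the placebos as a reference distribution \citep{Andrews,CWZ}. They need many periods or exchangeability over time. Finite-sample guarantees for such rank-based methods under dependence involve measures of the strength of that dependence \citep{BP}. \citet{RR} instead assume that post-treatment deviations from parallel trends satisfy a given bound, for example in terms of the pre-treatment ones. We impose none of these conditions.

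On the mathematical side, \eqref{e:pK} is the probability that a first exit from $A$ occurs at a given time. For stationary sequences, the bound $1/(K+1)$ follows from the recurrence argument of \citet{Kac}; see also \citet[Proposition 1.7]{NPZ}. For iid data, \citet{Vovk} shows that a fixed binary score yields the p-value $K^K/(K+1)^{K+1}$, which improves on rank tests by a factor of about $e$. Our result for odd $K$ says that this constant survives arbitrarily persistent reversible dependence. Its proof uses the classical spectral representation of hitting times \citep[Chapter 3]{AF}, together with the observation that a two-sided DID test cannot tell the direction of time. For even $K$ the iid constant is no longer valid, and the exact constant requires a further argument. To our knowledge, that constant, the Gaussian bound, and the conclusions for DID are new.

\subsection{Finite-sample size}\label{s:finite}

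\subsubsection{Setting}

We consider two assumptions. Neither imposes independence across units or limits the persistence of the errors.

\begin{ass}[stationarity]\label{a:stat}\normalfont
The sequence $\{\Delta\eta_t\}_{t\ge1}$ is strictly stationary.
\end{ass}

\begin{ass}[reversibility]\label{a:rev}\normalfont
There are unobserved states $S_0,S_1,\dots$ in a standard Borel space such that the distribution of $(\Delta\eta_t,S_t)$, given all earlier states and increments, depends only on $S_{t-1}$, through a kernel that does not depend on $t$. Moreover,
\[
(S_0,\Delta\eta_1,S_1)\eqd(S_1,-\Delta\eta_1,S_0).
\]
\end{ass}

Assumption \ref{a:rev} implies Assumption \ref{a:stat}. It holds when $\eta_t$ is any function of a stationary reversible Markov chain. Examples are Gaussian AR(1) processes, iid shocks with any distribution, and two-state regime switching. It also holds for random walks with symmetric steps, and it is preserved by linear combinations of independent processes (Lemma \ref{l:examples}). In particular, it holds for the factor model
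\begin{equation}\label{e:lfm}
\eta_{jt}=\lambda_t\mu_j+\epsilon_{jt}
\end{equation}
when, given the loadings, the factors and the idiosyncratic shocks are independent processes of these types. The number of factors, their variances and their autoregressive coefficients are unrestricted, as is the relation between $\mu_j$ and $D_j$. The researcher does not need to know any of them.

\subsubsection{The worst case}

Define
\begin{equation}\label{e:B}
B_K=\begin{cases}
\displaystyle\max_{0\le x\le1}x^K(1-x)=\frac{K^K}{(K+1)^{K+1}}&\text{if $K$ is odd},\\[3mm]
\displaystyle\max_{0\le r\le1}r^{K/2}\,\frac{1-r}{1+r}&\text{if $K$ is even}.
\end{cases}
\end{equation}
For $K=2m$, the maximum is at $r=(\sqrt{m^2+1}-1)/m$.

\begin{prop}\label{p:size}
Consider model \eqref{e:model}, with any $N_0$, $N_1$ and $c$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:stat}, the largest possible value of $p_K$ is $1/(K+1)$.
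\item[(ii)] Under Assumption \ref{a:rev}, the largest possible value of $p_K$ is $B_K$. This is at most $5\%$ if and only if $K\ge7$.
\item[(iii)] Let Assumption \ref{a:rev} hold, let $K$ be odd, and let $\pi>0$ be the probability of passing all the placebo tests. Then, under the null,
\[
\Pr(\text{reject}\mid\text{pass})\le\min\big\{1-\pi^{1/K},\ \Pr(\Delta\eta_{K+1}\notin A)\big\}.
\]
\end{enumerate}
\end{prop}

Table \ref{t:values} reports these bounds. For the intuition, suppose first that the tests are independent over time, and that each accepts with probability $x$. Spatial correlation lowers $x$, but $p_K=x^K(1-x)$ is small for every $x$. Under reversibility, $p_K$ turns out to be an average of $x^K(1-x)$ over a distribution of $x$ on $[-1,1]$. When $K$ is odd, negative values of $x$ only lower this average, so independence over time is the worst case. When $K$ is even they raise it, and the proof has to determine how much weight they can receive.

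Part (iii) shows that, for odd $K$, screening does not increase the conditional rejection rate even without normality. It also shows that, in a design that passes seven placebos at least 70\% of the time, the conditional rejection rate is itself at most 5\%.

\begin{table}[t]
\centering
\caption{\bf False rejections and attainable power with $K$ placebos (in \%)}\label{t:values}
\medskip
\small
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{lrrrrrrrrrr}
\toprule
$K$&1&2&3&4&5&6&7&8&9&19\\
\midrule
Stationary, $1/(K+1)$&50.0&33.3&25.0&20.0&16.7&14.3&12.5&11.1&10.0&\bf5.0\\
Gaussian, $G_K$&25.0&17.2&12.5&10.1&8.3&7.2&6.3&5.6&\bf5.0&2.5\\
Reversible, $B_K$&25.0&17.2&10.5&9.0&6.7&6.1&\bf4.9&4.6&3.9&1.9\\
\midrule
Largest power&20&29&47&55&75&82&100&100&100&100\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.95\textwidth}{\footnotesize Notes: The first and third rows are the exact worst cases in Proposition \ref{p:size}. The second is the asymptotic upper bound in Proposition \ref{p:gauss}. The last is $\min\{1,0.05/B_K\}$, the bound in Proposition \ref{p:opt} on the two-sided power of any 5\% test that is valid under reversibility.}
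\end{table}

\begin{remark}\normalfont
The upper bounds use only that $A=-A$. They therefore apply to any test based on $\Delta Y_t$ that is unaffected by adding a constant or reversing the sign, provided the same test is used in every period. They do not require many treated units. Part (i) also allows for differential linear trends, because $\Delta\eta_t$ need not have mean zero.
\end{remark}

\subsection{The linear factor model}\label{s:lfm}

We now adopt the large-$N$ framework of \citet[Section 2.3]{Ferman19}. Here the idiosyncratic shocks matter only through their second moments. Let $\mu^e_w=\E[\mu_j\mid D_j=w]$.

\begin{ass}[local-to-0 factor model]\label{a:local}\normalfont
Equation \eqref{e:lfm} holds with a fixed number of factors and $\lambda_t=\xi_t/\sqrt N$. The vectors $(D_j,\mu_j,\{\epsilon_{jt}\}_t)$ are iid across $j$ and independent of $\{\xi_t\}$. All these variables have finite variances and distributions that do not depend on $N$. We have $\Pr(D_j=1)=\kappa\in(0,1)$ and $\E[\Delta\xi_t](\mu_1^e-\mu_0^e)=0$. Given $D_j=w$, the sequence $\{\Delta\epsilon_{jt}\}_t$ has mean zero and is covariance stationary with autocovariance function $g_w$. Finally, $\sigma^2=g_1(0)/\kappa+g_0(0)/(1-\kappa)>0$.
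\end{ass}

Under the null, the $K+1$ clustered $t$-statistics then converge jointly in distribution to
\begin{equation}\label{e:limit}
X_t=Z_t+V_t,\qquad V_t=\Delta\xi_t(\mu_1^e-\mu_0^e)/\sigma,
\end{equation}
where $\{Z_t\}$ is a stationary Gaussian sequence with standard normal marginals, independent of $\{V_t\}$ (Lemma \ref{l:limit}). The term $V_t$ is what the CRVE misses.

Consider first the AR(1) specification that \citet{Ferman19} uses to study the choice of time frame.

\begin{cor}\label{c:ar}
Let Assumption \ref{a:local} hold. Suppose that $\xi_t(\mu_1^e-\mu_0^e)$ is a stationary Gaussian AR(1) process with coefficient $\rho_\xi$ and that, given $D_j$, $\epsilon_{jt}$ is a stationary AR(1) process with coefficient $\rho_\epsilon$, where $0\le\rho_\epsilon<\rho_\xi<1$. Let $c=1.96$ and $K\le18$. Taking the supremum over these coefficients and the variances of the shocks,
\[
\frac{K^K}{(K+1)^{K+1}}\le\sup\lim_{N\to\infty}p_K\le B_K .
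\]
In particular, the supremum exceeds $5.6\%$ for every $K\le6$, and equals $7^7/8^8\approx4.91\%$ for $K=7$.
\end{cor}

Gaussian shocks with richer dynamics, such as cycles, need not satisfy Assumption \ref{a:rev}. Two more placebos cover all of them.

\begin{prop}\label{p:gauss}
Let Assumption \ref{a:local} hold, and let $\{V_t\}$ be any stationary Gaussian sequence. Then, for every $c>0$,
\[
\lim_{N\to\infty}p_K\le G_K\equiv\Big(\sqrt{\lfloor (K+1)/2\rfloor}+\sqrt{\lceil (K+1)/2\rceil}\Big)^{-2}.
\]
In particular, $G_9=5\%$.
\end{prop}

Thus, for $c=1.96$, the number of placebos needed over all stationary Gaussian shocks is seven, eight or nine. We do not claim that $G_K$ is sharp.

\begin{remark}\normalfont
The clustered standard error is wrong, but it has a role: it supplies a threshold that does not depend on the other periods. Suppose we instead rejected whenever $|X_{K+1}|>\max_{t\le K}|X_t|$. Let $X_t=W\cos\omega t+W'\sin\omega t$, where $W$ and $W'$ are independent standard normals. If $WW'>0$, then $|X_t|$ increases over the sample for all small $\omega>0$. Over stationary Gaussian sequences, this rank test therefore has size at least $1/2$, for every $K$.
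\end{remark}

\begin{remark}\label{r:cost}\normalfont
Screening discards some well-specified studies. If $V_t=0$, inequality \eqref{e:gci} in the Appendix shows that the limiting probability of passing is at least $(2\Phi(c)-1)^K$. For $K=7$, this is about 70\% with $c=1.96$, and exceeds 95\% with $c=2.69$. The size bounds hold for either choice, as long as the same $c$ is used for the placebos and for the effect.
\end{remark}

\begin{remark}\normalfont
If treatment effects vary across units, take $\alpha$ to be their average over the treated units in the sample, and use $\hat s_K$ in place of $\hat s_{K+1}$. We still have $\hat\alpha_{K+1}-\alpha=b(\Delta\eta_{K+1})$, so the limit \eqref{e:limit} and the results of this subsection are unchanged.
\end{remark}

\subsection{No test can use fewer periods}\label{s:opt}

The screened test uses only one bit of information from each period, so one might hope to do better with the full panel. Let $\mathcal P_{\rm rev}$ and $\mathcal P_{\rm stat}$ be the sets of error distributions with $\E[\Delta\eta_t]=0$ that satisfy Assumption \ref{a:rev} and Assumption \ref{a:stat}, respectively. Parallel trends holds throughout both sets.

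A test is now any measurable function of $(Y_0,\dots,Y_{K+1},D)$ with values in $[0,1]$. It has \emph{level $a$ on} $\mathcal P$ if, when $\alpha=0$, it rejects with probability at most $a$ for all $D$, $\theta$, $\gamma$ and all error distributions in $\mathcal P$. A sequence of tests is \emph{consistent} if, under Assumption \ref{a:local}, its power tends to one as $N\to\infty$ for every fixed $\alpha\ne0$.

\begin{prop}\label{p:opt}
Let $(\mathcal P,B)$ be either $(\mathcal P_{\rm rev},B_K)$ or $(\mathcal P_{\rm stat},1/(K+1))$.
\begin{enumerate}
\item[(i)] Consider any test with level $a$ on $\mathcal P$, and let $\beta_P(\alpha)$ be its power when the errors have distribution $P$. Then, for every $N$, every $P\in\mathcal P$ and every $\alpha\neq0$,
\[
\tfrac12\big[\beta_P(\alpha)+\beta_P(-\alpha)\big]\le a/B .
\]
\item[(ii)] Let $c=c_N$, with $c_N\to\infty$ and $c_N/\sqrt N\to0$, and reject with probability $\min\{1,a/B\}$ when \eqref{e:test} holds with $\alpha_0=0$. This test has level $a$ on $\mathcal P$ for every $N$. Under Assumption \ref{a:local}, its power tends to $\min\{1,a/B\}$ for every fixed $\alpha\ne0$.
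\end{enumerate}
Hence consistent tests with level $5\%$ on $\mathcal P_{\rm rev}$ exist if and only if $K\ge7$. On $\mathcal P_{\rm stat}$, they exist if and only if $K\ge19$.
\end{prop}

The bound in (i) applies even if the actual errors are iid and the effect is enormous. The reason is that a treatment effect looks exactly like a rare shock to the treated group that happened to arrive in the last period, and $B$ is the largest probability of that coincidence. These rare shocks are not Gaussian, and we make no such impossibility claim for tests that rely on normality.

\section{Other Pre-tests and Longer Time Frames}\label{s:other}

\subsection{Joint pre-tests}

Applied researchers often test the placebos jointly at the 5\% level, with a Wald test or a uniform band, and then test the effect with $1.96$. Consider the limit \eqref{e:limit} when the common and idiosyncratic shocks are Gaussian random walks. Then the $X_t$ are iid $N(0,v)$ with $v\ge1$, and the CRVE is correct when $v=1$. Let $\psi(X_1,\dots,X_K)\in[0,1]$ be the probability of passing an arbitrary pre-test.

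\begin{prop}\label{p:joint}
If $\E_{v=1}[\psi]\ge0.95$, then $\sup_{v\ge1}\E_v[\psi\,1\{|X_{K+1}|>1.96\}]$ exceeds $9\%$ for every $K\le7$, and exceeds $5\%$ for every $K\le100$.
\end{prop}

Therefore, adjusting the placebo tests for multiplicity while leaving the main test unchanged removes the guarantee.

\subsection{Event-study leads}

The conventional event study compares each earlier period with the last pre-treatment period. Its $k$-th lead is $b(Y_{K-k}-Y_K)$, with standard error $s(Y_{K-k}-Y_K)$. The leads are an invertible linear transformation of our placebos. Yet testing them one at a time has very different consequences.

\begin{prop}\label{p:leads}
There is a model satisfying the conditions of Proposition \ref{p:gauss} with the following property. For $c=1.96$ and every $K$, the limiting probability that all $K$ leads are insignificant and the true value of $\alpha$ is rejected exceeds $12.5\%$.
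\end{prop}

\subsection{Longer-term effects}

\citet{Ferman19} finds that persistent common shocks distort longer comparisons more. We can measure the cost of a longer comparison in pre-treatment data. Let $t=0,\dots,K+H$, and let the effect in period $K+h$ be $\alpha_h$. The null is $\alpha_H=0$, with $\alpha_1,\dots,\alpha_{H-1}$ unrestricted.

\begin{prop}\label{p:horizon}
\begin{enumerate}
\item[(i)] Let $K=LH$, and apply the screened test to periods $0,H,\dots,(L+1)H$. Under Assumption \ref{a:rev}, it rejects a true null with probability at most $B_L$.
\item[(ii)] Consider any sequence of tests with level $a$ on $\mathcal P_{\rm rev}$ for this null. Suppose that, when the $\eta_{jt}$ are iid standard normal, its power tends to one for every fixed path of effects with $\alpha_H\ne0$. Then
\[
a\ge\max_{0\le x\le 1}x^K(1-x^H).
\]
For $a=5\%$, this requires $K>6.8H$.
\end{enumerate}
\end{prop}

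Proposition \ref{p:opt}(ii) applies to the subsampled panel, so $K=7H$ is sufficient for such a sequence to exist, while $K>6.8H$ is necessary. For $H\le5$, the exact requirement is thus $K=7H$. The bound $B_L$ also holds for the two-way fixed effects estimator with equally long pre- and post-treatment windows, when it is screened by $L$ earlier copies of itself and consecutive copies share one period.\footnote{With a window of $T$ periods, apply Lemma \ref{l:examples}(d) with $H=T-1$ and $w_i=(2/T)\min\{i,T-i\}$.}

\section{Recommendations \& Open Questions}\label{s:conclusion}

When spatial correlation cannot be modeled, placebo tests can make clustered inference valid, and the required number is small. To obtain this guarantee, each placebo should be a copy of the main comparison shifted back in time, and all comparisons should be judged by the same critical value. The critical value and the number of placebos should be chosen in advance. Seven placebos are enough for reversible errors, nine for stationary Gaussian common shocks in large samples, and nineteen for all errors with stationary increments. Longer-term effects require proportionally longer histories.

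The guarantee has limits. It bounds the probability of reporting a false finding, and not the error rate among the reported findings. It also requires stationarity, which may fail if volatility changes at the treatment date or if that date is chosen in response to recent shocks.

Finally, one question remains open: is white noise the worst case among all stationary Gaussian sequences? If it is, then seven can replace nine in Proposition \ref{p:gauss}.

\appendix
\section{Appendix}

\subsection{Auxiliary results}

\subsubsection{Reversible sequences}

Call a sequence of random vectors $\{y_t\}_{t\ge1}$ \emph{reversible} if Assumption \ref{a:rev} holds with $y_t$ in place of $\Delta\eta_t$. In that case $S_0\eqd S_1$, so the sequence is stationary.

Let $\langle\cdot,\cdot\rangle$ be the inner product of the real $L^2$ space of the distribution of $S_0$. For a bounded measurable function $\phi$, write $\phi^-(y)=\phi(-y)$, and define the operator
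\[
(M_\phi f)(u)=\E[\phi(y_1)f(S_1)\mid S_0=u].
\]
Its norm is at most $\sup|\phi|$, by Jensen's inequality and $S_0\eqd S_1$. Reversibility gives
\begin{equation}\label{e:adjoint}
\langle g,M_\phi f\rangle=\E[g(S_0)\phi(y_1)f(S_1)]=\E[g(S_1)\phi(-y_1)f(S_0)]=\langle f,M_{\phi^-}g\rangle,
\end{equation}
and successive conditioning gives
\begin{equation}\label{e:product}
\E\Big[g(S_0)\prod_{t=1}^n\phi_t(y_t)\,f(S_n)\Big]=\langle g,M_{\phi_1}\cdots M_{\phi_n}f\rangle .
\end{equation}

\begin{lemma}\label{l:examples}
The following sequences are reversible:
\begin{enumerate}
\item[(a)] $f(S_t)-f(S_{t-1})$, where $\{S_t\}$ is a stationary Markov chain with $(S_0,S_1)\eqd(S_1,S_0)$;
\item[(b)] iid vectors $y_t$ with $y_1\eqd-y_1$;
\item[(c)] $Cy_t+\tilde C\tilde y_t$, where $\{y_t\}$ and $\{\tilde y_t\}$ are independent reversible sequences and $C,\tilde C$ are fixed matrices;
\item[(d)] $\sum_{i=1}^Hw_i\,y_{(t-1)H+i}$, where $\{y_t\}$ is reversible and $w_i=w_{H+1-i}$.
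\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), use a constant state. For (c), construct the two sequences and their states independently, and use the pair of states. For (d), take adjoints in \eqref{e:product} using \eqref{e:adjoint}. This shows that
\[
(S_0,y_1,\dots,y_H,S_H)\eqd(S_H,-y_H,\dots,-y_1,S_0).
\]
Since the weights are symmetric, the claim follows with states $S_0,S_H,S_{2H},\dots$.
\end{proof}

\subsubsection{First-exit probabilities}

For a stationary sequence $\{y_t\}$ and a measurable set $A$, let $q_0=1$, $q_n=\Pr(y_1,\dots,y_n\in A)$ and $p_n=q_n-q_{n+1}$. This agrees with \eqref{e:pK}. By stationarity, $p_n=\Pr(y_2,\dots,y_{n+1}\in A,\ y_{n+2}\notin A)$. Hence, for every $n\ge0$,
\begin{equation}\label{e:convex}
p_n-p_{n+1}=\Pr(y_1\notin A,\ y_2,\dots,y_{n+1}\in A,\ y_{n+2}\notin A)\ge0 .
\end{equation}

\begin{lemma}\label{l:exit}
If $\{y_t\}$ is reversible and $A=-A$, then $p_K\le B_K$. If, in addition, $K$ is odd, then $q_{K+1}\ge q_K^{(K+1)/K}$ and $q_{K+1}\ge q_1q_K$.
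\end{lemma}

\begin{proof}
Let $M=M_{1_A}$. Since $A=-A$, equation \eqref{e:adjoint} shows that $M$ is a self-adjoint contraction. By \eqref{e:product}, $q_n=\langle1,M^n1\rangle$. The spectral theorem then gives a probability measure $\nu$ on $[-1,1]$ such that
\begin{equation}\label{e:spectral}
q_n=\int x^n\,d\nu(x),\qquad p_n=\int x^n(1-x)\,d\nu(x)\qquad\text{for all }n\ge0.
\end{equation}

\emph{Odd $K$.} The function $x^K(1-x)$ is nonpositive on $[-1,0]$ and at most $B_K$ on $[0,1]$, so $p_K\le B_K$. Since $K+1$ is even, Jensen's inequality gives
\[
q_i\le\int|x|^i\,d\nu\le q_{K+1}^{\,i/(K+1)}\qquad\text{for }1\le i\le K.
\]
Taking $i=K$ gives the second claim. Multiplying the cases $i=1$ and $i=K$ gives the third.

\emph{Even $K=2m$.} Let $r\in(0,1)$ be the maximizer in \eqref{e:B}. Its first-order condition is
\begin{equation}\label{e:foc}
m(1-r^2)=2r .
\end{equation}
Define the polynomial
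\[
R(x)=x^{2m}(1-x)+\frac{(r^2x^{2m-1}+x^{2m+1})(1-x)^2}{(1+r)^2}.
\]
By \eqref{e:convex} and \eqref{e:spectral}, $\int x^n(1-x)^2\,d\nu=p_n-p_{n+1}\ge0$ for every $n$. Therefore $p_K\le\int R\,d\nu$, and it suffices to show that $R\le B_K$ on $[-1,1]$. Expanding,
\begin{align}
(1+r)^2R(x)&=x^{2m-1}\big[r^2+(1+2r-r^2)x-2rx^2-2x^3+x^4\big]\label{e:R1}\\
&=x^{2m-1}(x^2-r)^2+x^{2m}(1+2r-r^2-2x^2).\label{e:R2}
\end{align}
The first term in \eqref{e:R2} is odd, and nonnegative for $x\ge0$. The second term is even. Thus $R(-x)\le R(x)$ for $x\ge0$, and we need only consider $[0,1]$.

By \eqref{e:R1}, the nonzero coefficients of $R'$ have signs $+,+,-,-,+$. By Descartes' rule of signs, $R'$ has at most two positive zeros. One of them lies in $(1,\infty)$, because $R'(1)=-1$ and $R'(x)\to\infty$ as $x\to\infty$. The other is $\sqrt r$. Indeed, the first term in \eqref{e:R2} has a double zero there, and the derivative of the second term with respect to $x^2$ equals $r^{m-1}[m(1-r^2)-2r]$ there, which is zero by \eqref{e:foc}.

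So $\sqrt r$ is the only critical point of $R$ in $(0,1)$. Since $R(0)=R(1)=0$ and
\[
R(\sqrt r)=\frac{r^m(1-r^2)}{(1+r)^2}=B_K>0,
\]
the maximum of $R$ on $[0,1]$ is $B_K$.
\end{proof}

\subsubsection{Least favorable shocks}

\begin{lemma}\label{l:worst}
Let $B$ be $B_K$ or $1/(K+1)$. There is a stationary sequence $J_t\in\{0,1\}$ such that
\[
\Pr(J_1=\dots=J_K=0,\ J_{K+1}=1)=B.
\]
If $U_t$ are iid uniform signs, independent of $\{J_t\}$, then $\{U_tJ_t\}$ is stationary with mean zero. For $B=B_K$, the sequence can be chosen so that $\{U_tJ_t\}$ is reversible.
\end{lemma}

\begin{proof}
For $B=1/(K+1)$, draw a residue modulo $K+1$ uniformly, and set $J_t=1$ exactly when $t$ has that residue.

For $B=B_K$ with $K$ odd, let the $J_t$ be iid with $\Pr(J_t=1)=1/(K+1)$, and use Lemma \ref{l:examples}(b).

For $B=B_K$ with $K=2m$, let $r$ be the maximizer in \eqref{e:B}, and consider the following chain on $\{0,1\}$. From state $0$, it moves to $1$ with probability $r$ and stays otherwise. From state $1$, it always moves to $0$. Start it from its stationary distribution, $\Pr(S_0=0)=1/(1+r)$, and let $J_t=1\{S_{t-1}=S_t\}$. The triple $(S_0,U_1J_1,S_1)$ takes each of the values $(0,0,1)$ and $(1,0,0)$ with probability $r/(1+r)$, and each of the values $(0,\pm1,0)$ with probability $(1-r)/[2(1+r)]$. Hence $\{U_tJ_t\}$ is reversible. The required event occurs exactly when the chain starts at $0$, makes $m$ round trips, and then stays. This has probability $r^m(1-r)/(1+r)=B_K$.
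\end{proof}

\subsubsection{The limit of the $t$-statistics}

The next lemma is a multi-period version of Proposition 2.1 of \citet{Ferman19}. The event that one of the two groups is empty has vanishing probability, and we do not reject when it occurs.

\begin{lemma}\label{l:limit}
Under Assumption \ref{a:local}, $\sqrt N\hat s_t\to_p\sigma$, and $\sqrt N\,b(\Delta\eta_t)/\sigma\to_d X_t$ jointly for $t\le K+1$. Here $X_t$ is given by \eqref{e:limit}, and $\{Z_t\}$ has autocovariance function $[g_1/\kappa+g_0/(1-\kappa)]/\sigma^2$. Consequently,
\[
\lim_{N\to\infty}p_K=\Pr(|X_1|\le c,\dots,|X_K|\le c,\ |X_{K+1}|>c).
\]
\end{lemma}

\begin{proof}
We have $\sqrt N\,b(\Delta\eta_t)=\Delta\xi_t(\bar\mu_1-\bar\mu_0)+\sqrt N\,b(\Delta\epsilon_t)$, where the group means satisfy $\bar\mu_w\to_p\mu_w^e$. The second term is independent of $\{\xi_t\}$, and converges jointly over $t$ to $\sigma Z_t$ by the central limit theorem.

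Next, $\hat s_t=s(\Delta\eta_t)$ and $s$ is a seminorm, so
\[
\big|\sqrt N\hat s_t-\sqrt N s(\Delta\epsilon_t)\big|\le s\big((\Delta\xi_t\mu_j)_{j\le N}\big)=O_p(N^{-1/2}).
\]
By the law of large numbers, $Ns(\Delta\epsilon_t)^2\to_p\sigma^2$. The last claim follows from Slutsky's lemma, because each $X_t$ has a continuous distribution.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Proposition \ref{p:size}}

\begin{proof}
Take $y_t=\Delta\eta_t$. By \eqref{e:convex}, $(K+1)p_K\le p_0+\dots+p_K\le1$, which is the upper bound in (i). Since $b$ is odd and $s$ is even, $A=-A$. Lemma \ref{l:exit} then gives the upper bound in (ii). It also gives (iii), because $\pi=q_K$ and the conditional rejection probability is $1-q_{K+1}/q_K$.

To attain the bounds, let $\Delta\eta_t=U_tJ_tD$, with $U_t$ and $J_t$ from Lemma \ref{l:worst}. Then $s(\Delta\eta_t)=0$ and $|b(\Delta\eta_t)|=J_t$. So $\Delta\eta_t\in A$ exactly when $J_t=0$, and $p_K=B$.

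It remains to compare $B_K$ with $0.05$. The values in Table \ref{t:values} settle the cases $K\le7$. The constant $B_K$ is decreasing along odd $K$. For even $K$, setting $r=x^2$ gives
\[
r^{K/2}\,\frac{1-r}{1+r}=x^{K-1}(1-x)\,\frac{x+x^2}{1+x^2}\le x^{K-1}(1-x),
\]
so $B_K\le B_{K-1}$. Hence $B_K\le B_7<0.05$ for all $K\ge7$.
\end{proof}

\subsubsection{Proof of Corollary \ref{c:ar}}

\begin{proof}
The Gaussian sequence $\{Z_t\}$ has the autocovariances of the first differences of an AR(1) process. So $\{X_t\}$ is distributed as the first differences of a sum of two independent stationary Gaussian AR(1) processes. It is reversible by Lemma \ref{l:examples}(a) and (c). Lemma \ref{l:limit}, and Lemma \ref{l:exit} with $A=[-c,c]$, give the upper bound.

For the lower bound, choose $v$ such that $2\Phi(-c/\sqrt v)=1/(K+1)$. Since $K\le18$ and $c=1.96$, we have $v>1$. Scale the common shock so that $\mathrm{var}(V_t)=v-1$, and let $\rho_\epsilon<\rho_\xi$ both tend to one. The first differences of an AR(1) process with coefficient $\rho$ have autocorrelation $-(1-\rho)\rho^{h-1}/2$ at lag $h\ge1$, which tends to zero. Therefore $(X_1,\dots,X_{K+1})$ converges in distribution to a vector of iid $N(0,v)$ variables. The rejection probability then converges to $K^K/(K+1)^{K+1}$. This expression is decreasing in $K$, and exceeds $0.056$ at $K=6$.
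\end{proof}

\subsubsection{Proof of Proposition \ref{p:gauss}}

We use the Gaussian correlation inequality \citep{Royen}. If $X$ is a mean-zero Gaussian vector, and $C_1$ and $C_2$ are closed convex sets that are symmetric about the origin, then
\begin{equation}\label{e:gci}
\Pr(X\in C_1\cap C_2)\ge\Pr(X\in C_1)\Pr(X\in C_2).
\end{equation}

\begin{proof}
By Lemma \ref{l:limit}, it suffices to bound $p_K$ for the mean-zero stationary Gaussian sequence $y_t=X_t$ and $A=[-c,c]$. Let $n=K+1$, $i=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$.

By \eqref{e:gci} and stationarity, $q_n\ge q_iq_k$, and also $q_n\ge q_1^n>0$. By \eqref{e:convex},
\[
q_i=q_n+p_i+\dots+p_K\ge q_n+kp_K,
\]
and likewise $q_k\ge q_n+ip_K$. The Cauchy--Schwarz inequality now gives
\[
q_n\ge(q_n+kp_K)(ip_K+q_n)\ge q_n\,p_K\,(\sqrt i+\sqrt k)^2 .
\]
Dividing by $q_n$ finishes the proof.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:opt}}

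\begin{proof}
(i) Let $\eta$ have distribution $P$. Draw $\{U_t,J_t\}$ from Lemma \ref{l:worst} independently of $\eta$, and define
\[
\zeta_t=\alpha\sum_{i=1}^tU_iJ_i,\qquad\tilde\eta_t=\eta_t+\zeta_tD .
\]
The increments of $\tilde\eta$ are stationary with mean zero. If $\mathcal P=\mathcal P_{\rm rev}$, they are reversible by Lemma \ref{l:examples}(c). So the distribution of $\tilde\eta$ belongs to $\mathcal P$.

Generate the data with errors $\tilde\eta$ and no treatment effect. For each sign, the event
\[
\{J_1=\dots=J_K=0,\ J_{K+1}=1,\ U_{K+1}=\pm1\}
\]
has probability $B/2$. Conditional on it, the data have exactly the distribution of model \eqref{e:model} with errors from $P$ and effect $\pm\alpha$. Hence $a\ge(B/2)[\beta_P(\alpha)+\beta_P(-\alpha)]$.

(ii) The level follows from Proposition \ref{p:size}, which holds for every $c$. By Lemma \ref{l:limit}, the placebo $t$-statistics are $O_p(1)$, while $|\hat\alpha_{K+1}|/(\sqrt N\hat s_{K+1})\to_p|\alpha|/\sigma>0$. Since $c_N\to\infty$ and $c_N/\sqrt N\to0$, the probability of \eqref{e:test} tends to one.

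For the final statement, (ii) gives a consistent test when $B\le a$. When $B>a$, consider iid standard normal errors that are independent of $D$. They satisfy Assumption \ref{a:local}, and their distribution belongs to $\mathcal P$. Applying (i) for each $D$ shows that no test with level $a$ is consistent.
\end{proof}

\subsection{Proofs for Section \ref{s:other}}

\subsubsection{Proof of Proposition \ref{p:joint}}

\begin{proof}
Let $Q_K(u)$ be the $u$-quantile of the $\chi^2_K$ distribution. The function $1-\psi$ is a test of $v=1$ with level $0.05$. By the Neyman--Pearson lemma, its power against any $v>1$ is at most that of the test that rejects when $\sum_{t\le K}X_t^2>Q_K(0.95)$. For $u<0.95$ and $v=Q_K(0.95)/Q_K(u)$, it follows that $\E_v[\psi]\ge u$. By independence,
\[
\E_v[\psi\,1\{|X_{K+1}|>1.96\}]\ge u\cdot2\Phi(-1.96/\sqrt v).
\]
A pre-test may ignore some of its arguments, so it suffices to consider $K=7$ and $K=100$.

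For $K=7$, take $u=0.5$. We have $Q_7(0.95)\approx14.067$ and $Q_7(0.5)\approx6.346$, so $1.96/\sqrt v<1.32$. The bound exceeds $0.5\times0.186>0.09$.

For $K=100$, take $u=0.9$. We have $Q_{100}(0.95)\approx124.342$ and $Q_{100}(0.9)\approx118.498$, so $1.96/\sqrt v<1.9135$. The bound exceeds $0.9\times0.0556>0.05$.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:leads}}

\begin{proof}
Let $\epsilon_{jt}=t\,u_j$, where the $u_j$ are iid standard normal and independent of $D$. Take one factor, with $\mu_j=D_j$, $\xi_0=0$ and
\[
\Delta\xi_t/\sigma=V_t=W+(-1)^tW'.
\]
Here $W\sim N(0,c^2/2-1)$ and $W'\sim N(0,c^2/2)$ are independent, and $c=1.96$. The conditions of Proposition \ref{p:gauss} hold, and $Z_t$ does not depend on $t$. Hence $X_K$ and $X_{K+1}$ have variance $c^2$ and covariance $1+(c^2/2-1)-c^2/2=0$.

Let $\tau_t=b(\Delta\eta_t)/\hat s_t$. Since $\hat s_t=s(u)$ for every $t$, the statistic $\tau_t$ depends on $t$ only through its parity. The $k$-th lead has standard error $k\,s(u)$. Up to sign, its $t$-statistic is therefore the average of $\tau_{K-k+1},\dots,\tau_K$. This average is a convex combination of $\tau_K$ and $(\tau_K+\tau_{K+1})/2$. So all the leads are insignificant whenever $|\tau_K|\le c$ and $|\tau_K+\tau_{K+1}|\le2c$.

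Let $E_1=X_K/c$ and $E_2=X_{K+1}/c$, which are independent standard normals. By Lemma \ref{l:limit}, the limiting probability in the statement is at least
\begin{align*}
&\Pr(|E_1|\le1,\ |E_1+E_2|\le2,\ |E_2|>1)\\
&\qquad\ge2\Pr(-1\le E_1\le0)\Pr(1<E_2\le2)+2\Pr(0<E_1\le\tfrac12)\Pr(1<E_2\le\tfrac32)\\
&\qquad>2(0.341)(0.135)+2(0.191)(0.091),
\end{align*}
which exceeds $0.125$.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:horizon}}

\begin{proof}
(i) The subsampled panel follows model \eqref{e:model}, with $L$ placebos and effect $\alpha_H$. Its errors satisfy Assumption \ref{a:rev}, by Lemma \ref{l:examples}(d) with $w_i=1$. The claim follows from Proposition \ref{p:size}(ii).

(ii) Fix $x\in(0,1)$. Let $\zeta_t$ be a random walk with $\zeta_0=0$, whose steps are zero with probability $x$ and standard normal otherwise. Add $\zeta_tD$ to iid standard normal errors that are independent of $\zeta$. By Lemma \ref{l:examples}, the resulting error distribution belongs to $\mathcal P_{\rm rev}$. Generate the data with these errors and no treatment effects.

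Let $\mathcal E$ be the event that the first $K$ steps are zero and at least one of the next $H$ steps is not. Its probability is $x^K(1-x^H)$. Conditional on a path of $\zeta$ in $\mathcal E$, the data are distributed as in the model with iid standard normal errors and effects $\alpha_h=\zeta_{K+h}$. Moreover, $\zeta_{K+H}\ne0$ for almost every such path, so the conditional rejection probability tends to one. By dominated convergence, $a\ge x^K(1-x^H)$.

Finally, if $K\le6.8H$, choose $x$ with $x^H=0.87$. Then $a\ge0.87^{6.8}\times0.13>0.05$.
\end{proof}

\end{document}
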